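# Universal Level Statistics below the Scale of One Matrix Element, for Arbitrary Initial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvalues of $A+V$, where $A$ is an arbitrary real symmetric or complex Hermitian matrix and $V$ is a Wigner matrix of the same class. The entries of $V$ are centred, with unit off-diagonal variance, bounded moments of all orders and a common off-diagonal third moment. In the complex case real and imaginary parts are independent and of equal variance, and the imaginary parts have no third moment. Pastur's equation assigns to each energy a local scale $\eta_*$, which in the bulk is of the order of the level spacing. We prove that whenever $\eta_*\to0$, the level statistics on this scale are asymptotically those of the Gaussian perturbation of the same $A$. The error bound is uniform in $A$, in the energy and in the dimension. It therefore covers the bulk, edges, cusps, irregular singularities and the Rosenzweig–Porter regime at once. The condition $\eta_*\to0$ cannot be replaced by any fixed upper bound on $\eta_*$.

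## I. INTRODUCTION

A Gaussian random perturbation moves the levels of a Hamiltonian like the particles of the Wigner–Dyson gas, whatever the initial Hamiltonian may be [2,3]. Shukla [1] argued that for large matrices the same evolution holds when the entries of the perturbation have non-Gaussian densities $e^{-Q}$, with $Q$ an even polynomial, and again for arbitrary initial conditions. The argument discards the non-Gaussian terms of a Fokker–Planck equation by counting powers of the dimension $N$. It does not control them on the scale of the level spacing.

Rigorous results have since been obtained one regime at a time. The four moment theorem [4] and the relaxation of Dyson's motion [5,6] led to universality for deformed Wigner matrices in the bulk [7], at regular edges [8] and at cusps [9]. These results take the initial matrix no larger in order than the perturbation, and they need regularity of the mean resolvent. Finite-rank deformations have their own theory, in which distant outliers are not universal [10]. Weak perturbations of Rosenzweig–Porter type are studied in [11], and a general model outside the mean-field regime in [12]. We know of no earlier comparison with the Gaussian case that is free of assumptions on the initial matrix. We prove one here.

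We measure energy in units of one matrix element of the perturbation, so that the Hamiltonian of [1] becomes $H=A+V$. Let $\beta=1$ in the real case and $\beta=2$ in the complex case. Write $V=\sum_\alpha V_\alpha Y_\alpha$, where $Y_\alpha$ runs over

- the diagonal directions $E_{aa}$;
- the symmetric directions $(E_{ab}+E_{ba})/\sqrt\beta$, $a<b$;
- for $\beta=2$, the imaginary directions $i(E_{ab}-E_{ba})/\sqrt2$, $a<b$.

We call $V$ a *Wigner matrix* if the $V_\alpha$ are real, independent and centred, have variance one in the off-diagonal directions, and satisfy $\|V_\alpha\|_p\le K_p$ for every $p$. Here $\|\cdot\|_p$ is the $L^p$ norm. The diagonal variances are otherwise free. We write $W$ for the GOE or GUE matrix with this normalization.

For $\operatorname{Im}z>0$, Pastur's equation
$$\omega=z+m,\qquad m=\operatorname{Tr}(A-\omega)^{-1}\tag{1}$$
has a unique solution with $\operatorname{Im}\omega>0$, and $m(z)$ is the Stieltjes transform of a measure of mass $N$ [13]. The *local scale* at an energy $E$ is the unique solution $\eta_*\in(0,1)$ of
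$$\eta_*\operatorname{Im}\omega(E+i\eta_*)=1.\tag{2}$$
Uniqueness follows from Lemma 1 below. If the measure gives mass at least two to $[E-r,E+r]$, then $\eta_*\le r$.

Let $\mathcal T$ be the cone of nonnegative $f\in C_c^\infty(\mathbb R)$ with $|f'|+|f''|+|f'''|\le C_ff^{35/36}$. It contains $\varphi^{108}$ for every nonnegative $\varphi\in C_c^\infty$. With $L=1/\eta_*$, put
$$F(H)=\exp\big(-\operatorname{Tr}f(L(H-E))\big).\tag{3}$$

**Theorem.** *Let $V$ be a Wigner matrix. Suppose that $\mathbb EV_\alpha^3$ has one common value in the symmetric directions and vanishes in the imaginary directions. For each $f\in\mathcal T$ there is a constant $C$, depending only on $f$ and $(K_p)$, such that*
$$\big|\mathbb EF(A+V)-\mathbb EF(A+W)\big|\le C\,\big(\log(e/\eta_*)\big)^{-1/3}\tag{4}$$
*for every $N$, every $A$ of the symmetry class of $V$, and every $E\in\mathbb R$.*

*Consequently, along any sequence with fixed $(K_p)$ and $\eta_*\to0$, the point process $\sum_k\delta_{(\lambda_k-E)/\eta_*}$ of $A+V$ converges in law in the vague topology if and only if that of $A+W$ does, and the limits agree.*

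The polynomial densities of [1] with $N$-independent coefficients are included, as are Bernoulli entries. Section V shows that the hypothesis on $\eta_*$ cannot be dropped.

The proof never identifies the limiting process. After averaging over a small Gaussian part of $V$, the third cumulant cancels by a sign symmetry. For the fourth cumulant there is an alternative. Either its effect is negligible, or it shifts the nearby levels rigidly by a bounded number of spacings. In the second case the density is constant over many spacings, and this makes the statistics insensitive to the shift.

Several tools are borrowed:

- the method of characteristics [11,13,14] and the eigenvector flow [15];
- moment matching [4,5] and self-consistent comparison [16], combined as in the zigzag strategy described in [17];
- a slowly varying deformation of Mermin–Wagner type [18];
- the cumulant method [19].

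That a random shift is harmless at fixed energy is also the mechanism of [6]. Our resolvent bounds are of a familiar kind [11,12,16]. We prove them because we need constants independent of $N$.

Section II treats the Gaussian perturbation of an arbitrary matrix. Section III calculates its response to a change of one matrix element. Section IV proves the theorem, and Section V gives examples. The Appendix contains one resolvent estimate.

## II. GAUSSIAN CASE

For $z$ with $\eta=\operatorname{Im}z>0$ we write
$$G=(H-z)^{-1},\quad g=\operatorname{Tr}G,\quad M=(A-\omega)^{-1},$$
$$\gamma=\operatorname{Im}\omega,\quad \kappa=\gamma/\eta,\quad n=\gamma\eta,\quad B=\gamma^2\operatorname{Tr}|M|^4 .$$
Here $|K|=(K^*K)^{1/2}$. Further, $K_{uv}=\langle u,Kv\rangle$, and $|u|$ is the Euclidean norm. We fix an orthonormal eigenbasis $(v_i)$ of $A$, with $Mv_i=M_iv_i$.

### A. The resolvent

**Lemma 1.** *We have $\operatorname{Tr}|M|^2=1-1/\kappa$, and for every $z_2$ in the upper half plane*
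$$|\omega(z_2)-\omega(z)|\le\min(2\kappa,\,8/B)\,|z_2-z|.\tag{5}$$
*Along a vertical line, $\gamma$ and $n$ increase with the height $y$, while $\kappa$ decreases. For $y\ge\eta$ we have $|M(y)|\le3|M|$. For a unit vector $u$,*
$$\int_\eta^\infty\gamma(y)\,|M(y)u|^2\,\frac{dy}y\le C\log(e\kappa)\,|Mu|.\tag{6}$$

*Proof.* The first identity is the imaginary part of (1). Subtracting (1) at two points gives $z-z_2=(\omega-\omega_2)(1-\operatorname{Tr}MM_2)$, and
$$2\operatorname{Re}(1-\operatorname{Tr}MM_2)=\kappa^{-1}+\kappa_2^{-1}+\operatorname{Tr}|M-M_2^*|^2 .$$
Put $d=|\omega-\omega_2|$. Then $|\omega-\bar\omega_2|\ge(\gamma+d)/2$ and $|M_2|\ge\gamma|M|/(\gamma+d)$. Hence $|M-M_2^*|\ge\gamma|M|^2/2$, and (5) follows.

Next, $\partial_\eta\gamma=\operatorname{Re}(1-\operatorname{Tr}M^2)^{-1}>0$. The ratio $\kappa=1+\operatorname{Im}m/\eta$ decreases because $m$ is a Stieltjes transform. Applying (5) at the upper point gives $|\omega(y)-\omega|\le2\gamma(y)$, so $|M(y)|\le3|M|$. Finally, with $\mu=|Mu|$,
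$$\gamma(y)|M(y)u|^2\le\min(9\kappa y\mu^2,\ 3\mu,\ 1/y),$$
which gives (6). ∎

We shall combine (6) with the operator inequality
$$|G(x+i\eta)|\le C\int_\eta^\infty\operatorname{Im}G(x+iy)\,\frac{dy}y,\tag{7}$$
which follows from the spectral theorem.

In the rest of this section $H=A+W$. Its law is invariant under conjugation by $D=\sum_i\epsilon_iv_iv_i^*$ for any signs $\epsilon_i$. We call this the *sign symmetry*.

**Lemma 2.** *For every $A$ and $z$,*
$$\|g-m\|_p\le C_p\log^2(e\kappa)/\eta.\tag{8}$$
*If $n\ge\kappa^\epsilon$, then for unit vectors $u,v$, with constants depending only on $p$ and $\epsilon$,*
$$\big\|\operatorname{Im}G_{v_iv_i}-\gamma|M_i|^2\big\|_p\le Cn^{-1/3}\gamma|M_i|^2,\tag{9}$$
$$\|G_{uv}-M_{uv}\|_p\le C\gamma|Mu||Mv|,\qquad \big\||G|_{uu}\big\|_p\le C\log(e\kappa)|Mu|.\tag{10}$$

*Proof.* Let $W_s$ be matrix Brownian motion with $W_1=W$. Put $z_s=\omega-sm$ and $\eta_s=\operatorname{Im}z_s$. Then $\int_0^s\eta_r^{-2}dr=s/(\gamma\eta_s)$. With $G=(A+W_s-z_s)^{-1}$, the difference $\Delta_s=\operatorname{Tr}G-m$ starts at zero and satisfies
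$$d\Delta=\Delta\operatorname{Tr}G^2\,ds+dR,\qquad dR=(2/\beta-1)\operatorname{Tr}G^3\,ds-\operatorname{Tr}(G^2dW_s).$$

Fix $0<q\le n$ and stop when $\eta_s|\Delta_s|=q$. Until then $\operatorname{Im}\operatorname{Tr}G\le2\gamma$. The accumulated drift of $R$ is therefore at most $C/\eta_s$, and its quadratic variation is at most $C/\eta_s^2$. The Burkholder–Davis–Gundy inequality on each dyadic range of $\eta_s$ shows that $R_*=\sup_s\eta_s|R_s|$ has $\|R_*\|_p\le C_p\log(e\kappa)$.

Moreover $|\operatorname{Tr}G^2|\le\operatorname{Im}m/\eta_s+q/\eta_s^2$. The exponential of the integral of this bound over $[r,s]$ is at most $e\,\eta_r/\eta_s$. Gronwall's inequality gives $\eta_s|\Delta_s|\le CR_*\log(e\kappa)$, so
$$\mathbb P(\eta|g-m|\ge q)\le C_p\big(\log^2(e\kappa)/q\big)^p .$$

For $q>n$, apply this at the height $y>\eta$ where $n(y)=q$. Any Stieltjes transform obeys $|g(\eta)-g(y)|\le y\operatorname{Im}g(y)/\eta$. Using this for $g$ and $m$, we find $\eta|g-m|\le4q$ outside an event with the same probability bound. This proves (8).

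Now work in the basis $(v_i)$. Schur's formula reads
$$G_{ii}^{-1}=M_i^{-1}-Z_i,\qquad Z_i=\langle\xi,G^{(i)}\xi\rangle-m-W_{ii}.$$
Here $G^{(i)}$ is the resolvent of the minor, and $\xi$ is a standard Gaussian vector independent of it. We have $|\operatorname{Tr}G^{(i)}-g|\le1/\eta$ and $\|G^{(i)}\|_{HS}^2=\operatorname{Im}\operatorname{Tr}G^{(i)}/\eta$. Hence (8) gives
$$\|Z_i\|_p\le C\gamma n^{-1/2}\log^2(e\kappa)\le C\gamma n^{-1/3}.$$

Iterate $G_{ii}=M_i+M_iZ_iG_{ii}$ a fixed large number $k$ of times. Since $|G_{ii}|\le1/\eta$, the remainder has norm at most $C|M_i|\kappa n^{-k/3}$. Thus $\|G_{ii}/M_i-1\|_p\le Cn^{-1/3}$. Now (9) follows from $\operatorname{Im}G_{ii}=|G_{ii}|^2(\gamma+\operatorname{Im}Z_i)$. We also obtain $\|G_{ii}-M_i\|_p\le C\gamma|M_i|^2$.

The same argument gives $\|\operatorname{Im}G^{(i)}_{jj}\|_p\le C\gamma|M_j|^2$. For $i\ne j$, the identity $G_{ij}=-G_{ii}\langle\xi,G^{(i)}v_j\rangle$ then yields
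$$\|G_{ij}\|_p\le C\sqrt\kappa\,|M_i||M_j|\le C\gamma|M_i||M_j|.$$
By sign symmetry we may replace $G_{ij}$ with $\epsilon_i\epsilon_jG_{ij}$, where the signs are independent and uniform. Khintchine's inequality for quadratic forms gives the first bound in (10). The second follows from the first, (6) and (7), because $n\ge\kappa^\epsilon$ persists at larger heights. ∎

### B. Local relaxation

Until the end of Section III, $L$ is a free large parameter and $F$ is given by (3). Let $\delta>0$ be small and fixed. Constants $C$ in exponents are absolute. All estimates hold for $L$ above a threshold that does not depend on $N$, $A$ or $E$.

Given $w$ with $\gamma=\operatorname{Im}w>0$, put $M=(A-w)^{-1}$ and $z=w-\operatorname{Tr}M$. We call $(A,w)$ *adapted* if
$$L\le\gamma\le L^{1+\delta},\qquad \operatorname{Im}z\ge L^{\delta/2-1},\qquad |z-E|\le L^{\delta-1}.\tag{11}$$
Then $w=\omega(z)$. We call an adapted pair *regular* if $B\ge L^{-1/2}$.

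Suppose we add a matrix of rank at most two to $A$ and keep $w$. By interlacing, $z$ changes by at most $2\pi/\gamma$ and $B$ by at most $4/\gamma^2$. Both properties therefore persist up to a factor two, which is all that the proofs use.

Fix an interval containing the support of $f(L(\cdot-E))$, of length $O(1/L)$, and let $\mathcal N$ count the eigenvalues in it. For an adapted pair,
$$|G(E+i/L)|\le CL^\delta|G(z)|,\qquad |G(E+i/L)-G(z)|\le CL^{2\delta}\operatorname{Im}G(z).$$
Hence (10) gives, for $G=G(E+i/L)$,
$$\|G_{uv}-M_{uv}\|_p\le L^{1+C\delta}|Mu||Mv|,\quad \big\||G|_{uu}\big\|_p\le L^{C\delta}|Mu|,\quad\|\mathcal N\|_p\le L^{C\delta}.\tag{12}$$

With $\gamma$ held fixed, define
$$F_j(H)=\gamma^{-j}\partial_\varepsilon^jF(H+\varepsilon)\big|_{\varepsilon=0},\qquad\Phi_j(A)=\mathbb EF_j(A+W),\qquad \Phi=\Phi_0.$$
The next lemma says that regular pairs have nearly translation invariant statistics.

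**Lemma 3.** *For a regular pair and $1\le j\le4$, we have $|\Phi_j|\le C(\log L)^{-1/3}$.*

*Proof.* By (5), $\operatorname{Im}m(E+ir)\le2\gamma$ for $0<r\le1$. So (8) gives
$$\|\operatorname{Im}g(E+ir)\|_2\le C\gamma\quad(L^{-1/2}\le r\le1),\qquad \|\mathcal N\|_2\le C(\gamma/L+\log^2L).$$
By Hölder's inequality and the definition of $\mathcal T$, $|\operatorname{Tr}f^{(i)}|\le C\mathcal N^{1/36}(\operatorname{Tr}f)^{35/36}$ for $i\le3$. Hence, for $0\le j\le3$,
$$|F_j|\le C(L/\gamma)^j(1+\mathcal N)^{j/36},\qquad \|F_j\|_2\le C(\log L)^{1/6}.$$

Take a smooth $\chi$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Put
$$J=\lfloor\tfrac12\log_2L\rfloor,\qquad\psi(x)=J^{-1}\sum_{l=1}^J\chi(2^lx),\qquad X=\psi(H-E).$$
Since $\psi=1$ on the support of $f(L\,\cdot)$, the derivative of $F_j$ along the vector field $X$ is $\gamma F_{j+1}$. Gaussian integration by parts, with the standard $L^2$ bound for the Gaussian divergence, gives
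$$\gamma|\Phi_{j+1}|\le C\|F_j\|_2\Big(\mathbb E\sum_k\psi(x_k)^2+\mathbb E\sum_{k,l}\Big|\frac{\psi(x_k)-\psi(x_l)}{x_k-x_l}\Big|^2\Big)^{1/2},$$
where $x_k=\lambda_k-E$ and the quotient means $\psi'(x_k)$ for $k=l$. The first expectation is at most $C\gamma$.

Let $P_r(x)=r/(x^2+r^2)$. The difference quotient of $\chi(\cdot/r)$ at $(x,y)$ is at most $C\sqrt{P_r(x)P_r(y)}$. For dyadic $r\le r'$,
$$\sqrt{P_rP_{r'}}\le C\sqrt{r/r'}\sum_{r\le r''\le r'}P_{r''},$$
with $r''$ dyadic. The second expectation is therefore at most
$$C\gamma^2J^{-2}\sum_{l,l'\le J}2^{-|l-l'|}(1+|l-l'|)^2\le C\gamma^2/J.$$
So $|\Phi_{j+1}|\le C(\log L)^{1/6-1/2}$. ∎

The following lemma says that a change of $A$ acts on the local levels as a common shift. Define $\nabla\Phi_j$ by $d\Phi_j=\operatorname{Tr}(\nabla\Phi_j\,dA)$.

**Lemma 4.** *There is an absolute $c_1>0$ such that, for small $\delta$, a regular pair and $0\le j\le3$,*
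$$\big|\big(\nabla\Phi_j-\gamma\Phi_{j+1}|M|^2\big)_{uv}\big|\le L^{1-c_1}|Mu||Mv|.\tag{13}$$

*Proof.* Let $u_k$ be the eigenvectors of $H$. The matrix $\nabla\Phi_j=\mathbb E\sum_k(\partial_{\lambda_k}F_j)u_ku_k^*$ has trace $\gamma\Phi_{j+1}$. By sign symmetry it is diagonal in the basis $(v_i)$. Fix $i$ and put $\nu=|M_i|^2$. It suffices to prove
$$\Big|\mathbb E\sum_k\partial_{\lambda_k}F_j\,\big(|\langle v_i,u_k\rangle|^2-\nu\big)\Big|\le L^{1-c_1}\nu.\tag{14}$$

*The flow.* Put $\epsilon_0=10^{-4}$ and $z_1=E+iL^{\epsilon_0}/\gamma$. By (5), $|\omega(z_1)-w|\le1$. So $\gamma$, $B$ and $\nu$ change only by factors $1+O(1/L)$ when computed at $z_1$. Let $m=m(z_1)$, $z_s=z_1+(1-s)m$ and $\eta_s=\operatorname{Im}z_s$. Define $s_0$ by $\eta_{s_0}=L^{-1/2}$, so that $1-s_0=O(L^{-3/2})$.

On $[s_0,1]$ the eigenvalues of $H_s=A+W_s$ are distinct and obey
$$d\lambda_k=\sqrt{2/\beta}\,db_k+\sum_{l\ne k}\frac{ds}{\lambda_k-\lambda_l}.$$
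Let $h_k(s)$ be the expectation of $|\langle v_i,u_k(s)\rangle|^2$ given $H_{s_0}$ and the eigenvalue path. The one-particle eigenvector moment flow [15] states that
$$\dot h=\mathcal Lh,\qquad(\mathcal Lh)_k=\sum_{l\ne k}\frac{h_l-h_k}{(\lambda_k-\lambda_l)^2}.$$
In particular $h$ is adapted to the eigenvalue path.

Put $G_k=(\lambda_k-z_s)^{-1}$, $g=\sum_kG_k$ and $P_k=\operatorname{Im}G_k$. By Itô's formula, the drift of $G_k$ is
$$-(\mathcal LG)_k+(g-m)G_k^2+(2/\beta-1)G_k^3 .$$
Let $\vartheta=L^{-\epsilon_0/4}$. For either choice of sign put
$$y_k=\pm(h_k-\nu)-\vartheta\nu,\qquad S=\sum_kP_k(y_k)_+.$$
Since $\dot y=\mathcal Ly$ and $\mathcal L$ is symmetric, the drift of $S$ is at most
$$\big(|g-m|/\eta_s+\eta_s^{-2}\big)S-\sum_kP_kd_k.\tag{15}$$
Here $d_k=\sum_{l\ne k}(y_l)_-/(\lambda_k-\lambda_l)^2$ if $y_k>0$. If $y_k\le0$, then $(y_l)_-$ is replaced by $(y_l)_+$. The martingale part has a bounded integrand.

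*Contraction.* Apply Lemmas 1 and 2 to $H_s/\sqrt s$, and use conditional Jensen for $h$. At each time $s\in[s_0,1]$, outside an event whose probability is smaller than any power of $1/L$,
$$|g-m|\le\vartheta^2\gamma,\qquad\Big|\sum_kP_kh_k-\gamma\nu\Big|\le\tfrac12\vartheta\gamma\nu,\qquad\operatorname{Im}\operatorname{Tr}(H_s-z_s-15i\eta_s)^{-1}\le2\gamma.$$
The first two bounds give $\sum_kP_ky_k\le0$, that is, $\sum_kP_k(y_k)_-\ge S$.

Call $k$ central if $|\lambda_k-\operatorname{Re}z_s|\le16\eta_s$. By the third bound the other indices contribute at most $\gamma/4$ to $\sum_kP_k$. So the central ones contribute at least $\gamma/2$. For central $k$ we have $(\lambda_k-\lambda_l)^{-2}\ge P_l/(512\eta_s)$, and hence $d_k\ge S/(512\eta_s)$. It follows that (15) is at most $-\gamma S/(2000\eta_s)$.

The exceptional event is negligible by Hölder's inequality, since $\|S\|_p\le C\gamma\nu$. Integrating, with $\dot\eta_s=-\gamma(1+O(1/L))$, we get
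$$\eta_1\,\mathbb ES(1)\le C\eta_1\gamma\nu\,(\eta_1L^{1/2})^{1/2000}\le L^{-\epsilon_0}\nu .$$

*Conclusion.* In (14) we may replace $|\langle v_i,u_k\rangle|^2$ by $h_k(1)$. Only the $\mathcal N$ levels near $E$ contribute. For these, $P_k\ge1/(2\eta_1)$ and $|\partial_{\lambda_k}F_j|\le CL(1+\mathcal N)^3$. Using both signs and (12), the left side of (14) is at most $L^{1+C\delta}(\vartheta+L^{-\epsilon_0})\nu$. Take $c_1=\epsilon_0/8$. ∎

## III. CALCULATION OF THE RESPONSE TO ONE MATRIX ELEMENT

Each direction $\alpha$ has an index pair $(a,b)$, with $a=b$ on the diagonal. Write $\partial_\alpha$ for the derivative along $Y_\alpha$. Put $k_\alpha=4$ off the diagonal and $k_\alpha=2$ on it.

Take weights $0<\mu_a\le1/L$ with $\sum_a\mu_a^2\le1$, and set $\rho_\alpha=\sqrt{\mu_a\mu_b}$. Then $\sum_\alpha\rho_\alpha^{k_\alpha}\le2$. For a resolvent $G$ put $\mathsf G_{cd}=G_{cd}/\sqrt{\mu_c\mu_d}$. Let $\Lambda$ be the norm of the block of $\mathsf G$ on $\{a,b\}$, and let $\Lambda'=\max(\operatorname{Im}\mathsf G_{aa},\operatorname{Im}\mathsf G_{bb})\le\Lambda$.

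Let $G=G(E+i/L)$ and $G_\zeta=G(E+\zeta/L)$. The Helffer–Sjöstrand formula gives
$$\partial_\alpha^k\operatorname{Tr}f(L(H-E))=\frac{(-1)^kk!}{\pi}\int\bar\partial\tilde f(\zeta)\,\operatorname{Tr}\big[L^{-1}G_\zeta^2Y_\alpha(G_\zeta Y_\alpha)^{k-1}\big]\,d^2\zeta.\tag{16}$$
Here $\bar\partial\tilde f$ has compact support and vanishes to any desired order on the real axis. On this support,
$$|G_\zeta-G|+L^{-1}|G_\zeta|^2\le C|\operatorname{Im}\zeta|^{-2}\operatorname{Im}G .$$
Therefore, for $k\ge1$,
$$|\partial_\alpha^kF_j|\le C(1+\mathcal N)^j\,\rho_\alpha^k\,\Lambda'\Lambda^{k-1}.\tag{17}$$

Let $\tilde\Lambda$ be the value of $\Lambda$ after adding $xY_\alpha$ to the matrix, at any spectral parameter with imaginary part at least $1/L$. If $|x|\rho_\alpha\Lambda\le\frac12$, the resolvent identity on the block gives $\tilde\Lambda\le2\Lambda$. In all cases $\tilde\Lambda\le L/\min(\mu_a,\mu_b)\le\rho_\alpha^{-2}$. Hence
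$$\tilde\Lambda\le2\Lambda+4x^2\Lambda^2.\tag{18}$$

### A. Third order

Absolute values are too crude for the third derivatives, but sign symmetry produces cancellation in their sum.

**Lemma 5.** *Let $A$ be arbitrary, and let $\pi_i=|G(E+i/L)|_{v_iv_i}$ for $H=A+W$. Then*
$$\Big|\sum_{\alpha\ \mathrm{symmetric}}\partial_\alpha^3\Phi(A)\Big|\le C\,\mathbb E\,Q,\qquad Q=\max_i\pi_i\cdot\sum_i\pi_i^2.\tag{19}$$

*Proof.* By (16), $\partial_\alpha^3F$ is a sum of integrals, against finite measures, of $F$ times products of three matrix entries. Each product has one of two forms:

- $K^1_{ab}K^2_{ab}K^3_{ab}$, where any $ab$ may be replaced by $ba$;
- $K^1_{ab}K^2_{aa}K^3_{bb}$, or the same with $K^1_{ba}$.

Each $K^r$ is a function of $H$ with $|K^r|\le|G|$. So $K^r=ZU^rZ$, with $Z=|G|^{1/2}$ and $\|U^r\|\le1$.

Replace $H$ by $DHD$, and average first over the signs. This leaves $F$ unchanged and turns $K_{ab}$ into $\langle y_a,Uy_b\rangle$, where
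$$y_a=\sum_i\epsilon_i\overline{v_i(a)}\,x_i,\qquad x_i=Zv_i,\qquad|x_i|^2=\pi_i.$$
Put $\Pi=\sum_i\pi_iv_iv_i^*$. We may extend the sum to all ordered pairs $(a,b)$. Indeed, by Khintchine's inequality the terms $a=b$ contribute at most $C\sum_a\Pi_{aa}^3\le CQ$.

By Cauchy–Schwarz, each sum over $(a,b)$ is then bounded by squared norms of vectors $\sum_aT(y_a,y_a,y_a)$. For the first form, $T$ is the tensor product with some factors conjugated. For the second, $T(x,x',x'')=\langle x,Ux'\rangle x''$ with $\|U\|\le1$. Such a vector equals $\sum\epsilon_i\epsilon_j\epsilon_l\,t_{ijl}$, where
$$t_{ijl}=c_{ijl}\,T(x_i,x_j,x_l),\qquad c_{ijl}=\sum_av_i^\#(a)v_j^\#(a)v_l^\#(a),$$
and $\#$ denotes a possible conjugation. Its second moment is at most
$$C\sum_{i,j,l}|t_{ijl}|^2+C\sum_l\Big(\Big|\sum_jt_{jjl}\Big|^2+\Big|\sum_jt_{jlj}\Big|^2+\Big|\sum_jt_{ljj}\Big|^2\Big).$$
The first sum is at most $\sum\pi_i\pi_j\pi_l|c_{ijl}|^2\le\sum_{a,b}|\Pi_{ab}|^3\le Q$.

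For the other sums, freeze two arguments of $T$ at $x_j$. The remaining map is multiplication by a scalar, tensor multiplication by a vector, or a linear or antilinear map of rank one. In each case these maps span a Hilbert space whose norm dominates the operator norm, and the frozen map has norm at most $\pi_j$ in it. Parseval's identity in $l$ bounds each sum by
$$\max_l\pi_l\sum_a\Big(\sum_j|v_j(a)|^2\pi_j\Big)^2=\max_l\pi_l\sum_a\Pi_{aa}^2\le Q.\qquad∎$$

For an adapted pair, (12) and $\max_i\pi_i\le(\sum_i\pi_i^4)^{1/4}$ give
$$\mathbb EQ\le L^{-1/2+C\delta}.\tag{20}$$

### B. Fourth order

Put $\sigma_\alpha=|M_{aa}M_{bb}|^{1/2}+|M_{ab}|+|M_{ba}|$.

**Proposition 6.** *There is an absolute $c_2\in(0,\frac14)$ with the following property. For small $\delta$ and every adapted pair, there are $r_\alpha\ge0$ with $\sum_\alpha r_\alpha\le L^{-c_2}$ such that*
$$\sup_{|x|\le L^\delta}\big|\partial_\alpha^{k_\alpha}\Phi(A+xY_\alpha)\big|\le C(\log L)^{-1/3}\sigma_\alpha^{k_\alpha}+r_\alpha.\tag{21}$$

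*Proof.* Use the weights $\mu_a=|Me_a|$, and drop the index $\alpha$. Put $M(x)=(A+xY-w)^{-1}$ and $\phi_j(x)=\Phi_j(A+xY)$.

The weighted block of $M$ has norm at most $2$. So on $I=\{|x|\le1/(4\rho)\}$ the weighted block of $M(x)$ has norm at most $4$. In particular,
$$\gamma|M(x)e_c|^2=\operatorname{Im}M(x)_{cc}\le4\mu_c\qquad(c=a,b).\tag{22}$$
Apply (12) to $A+xY$ and use (17). This gives
$$|\phi_j^{(k)}|\le L^{C\delta}\rho^k\quad\text{on }I,\qquad j\le4,\ k\le5.\tag{23}$$
Since $\rho\le1/L$, it is enough to prove (21) at $x=0$.

*The pair is not regular.* By (12), $\|\Lambda'\|_p\le L^{1+C\delta}(\mu_a+\mu_b)$. Hence (17) gives
$$\sum_\alpha|\partial_\alpha^{k_\alpha}\Phi|\le L^{1+C\delta}\sum_a\mu_a^3\le L^{1+C\delta}(\operatorname{Tr}|M|^4)^{1/2}\le L^{C\delta}\sqrt B\le L^{-1/4+C\delta}.$$

*The pair is regular.* Put $s(x)=\operatorname{Im}\operatorname{Tr}(M(x)Y)=\gamma\operatorname{Tr}(|M(x)|^2Y)$. For $j\le3$ define $R_j$ by
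$$\phi_j'=s\,\phi_{j+1}+R_j.\tag{24}$$
Lemma 4 for $A+xY$, together with (22), gives $|R_j|\le CL^{-c_1}\rho$ on $I$.

We have $|s^{(k-1)}|\le C|\operatorname{Tr}(M(x)Y)^k|\le C\rho^k$ on $I$. So (23) gives $|R_j^{(4)}|\le L^{C\delta}\rho^5$. The Landau–Kolmogorov interpolation inequality on the rescaled interval $\rho I$ now yields
$$|R_j^{(k)}|\le L^{-c_1/4+C\delta}\rho^{k+1},\qquad k\le3.$$

At $x=0$ the nonzero eigenvalues of $MY$ are those of a matrix of size at most two, with trace $O(\sigma)$ and, in size two, determinant $O(\sigma^2)$. Thus $|s^{(k-1)}(0)|\le C\sigma^k$, with no loss of powers of $L$. Also $\sigma\le3\rho$.

Differentiate (24) and use induction on $k$, starting from Lemma 3. We obtain
$$|\phi_j^{(k)}(0)|\le C(\log L)^{-1/3}\sigma^k+L^{-c_1/4+C\delta}\rho^k,\qquad1\le j+k\le4.$$
Take $j=0$, $k=k_\alpha$ and $c_2=c_1/8$. ∎

## IV. NON-GAUSSIAN CASE

We return to $L=1/\eta_*$. We may assume that $L$ is large, since $0\le F\le1$. Use the weights $\mu_a=|M(E+i/L)e_a|$. By (2) and Lemma 1, at heights $y\ge1/L$ above $E$,
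$$\gamma(y)\ge L,\qquad\kappa(y)\le L^2,\qquad|M(y)e_a|\le3\mu_a.$$
We write $X\prec x$ if $\|X\|_p\le L^\epsilon x$ for all $p$, all $\epsilon>0$ and all large $L$. The threshold may depend on the moment bounds, but not on $N$, $A$, $E$ or any index.

### A. Preparations

The following estimate is proved in the Appendix.

**Lemma 7.** *Let $H=A+V$ with $V$ any Wigner matrix. For each $p$ there is $C$ such that, whenever $\eta\ge C\kappa$,*
$$\|g-m\|_p\le\frac{C\kappa^3}\eta,\qquad\big\||Gu|\big\|_p\le C\sqrt\kappa\,|Mu|,\qquad\|G_{uv}-M_{uv}\|_p\le C\kappa^2|Mu||Mv|.$$

Using it at height $L^3$, we get the crude bound
$$|G(E+iy)e_a|\prec L^5\mu_a\qquad(y\ge1/L).\tag{25}$$

*Matching moments.* Let $0<t\le\frac12$. Define $V'_\alpha=V_\alpha$ on the diagonal, and $V'_\alpha=\sqrt{1-2t}\,V_\alpha+\zeta_\alpha$ off it. The $\zeta_\alpha$ are independent of each other and of $V$, and vanish with probability $1-t$. Otherwise $\zeta_\alpha$ has the centred two-point law with variance one and third moment
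$$t^{-1}\big(1-(1-2t)^{3/2}\big)\,\mathbb EV_\alpha^3.$$
These variables are uniformly bounded. The coordinates of $V'+\sqrt t\,W$ and of $V$ have the same moments of order below $k_\alpha$. Their moments of order $k_\alpha$ differ by $O(t)$.

*Conditioning.* Let $L^{-1/4}\le t\le\frac12$, and let $U/\sqrt{1-t}$ be a Wigner matrix. For $z=E+iy$ with $y\ge1/L$, put
$$w=z+tm(z),\qquad M'=(A+U-w)^{-1},\qquad z'=w-t\operatorname{Tr}M'.$$
Then $\operatorname{Im}w=(1-t)y+t\gamma(y)$. Also, $\omega(z)$ solves Pastur's equation with variance $1-t$ at the point $w$. After rescaling, Lemma 7 applies with $\kappa\le1/t$ and gives
$$\|z'-z\|_p\le\frac{C}{t^3L},\qquad\big\||M'e_a|\big\|_p\le\frac{C\mu_a}{\sqrt t},\qquad\|M'_{ab}\|_p\le C\sqrt{\mu_a\mu_b}.\tag{26}$$
When $\operatorname{Im}z'>0$, the point $w/\sqrt t$ solves (1) for the matrix $(A+U)/\sqrt t$ at $z'/\sqrt t$.

*Interpolation.* Given independent ensembles $V^0$ and $V^1$, let $V^\theta$ be a third independent ensemble whose coordinates have laws $(1-\theta)\operatorname{Law}(V^0_\alpha)+\theta\operatorname{Law}(V^1_\alpha)$. As in [16],
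$$\frac d{d\theta}\mathbb E\Psi(V^\theta)=\sum_\alpha\mathbb E\big[\Psi(V^\theta|_{\alpha\to V^1_\alpha})-\Psi(V^\theta|_{\alpha\to V^0_\alpha})\big].\tag{27}$$
We expand each term around the value zero of its coordinate. To bound the remainders, put
$$\xi_\alpha=1+|V^0_\alpha|+|V^1_\alpha|+|V^\theta_\alpha|,\qquad\mathcal S_\alpha^k\Psi=\sup_{|x|\le\xi_\alpha}|\partial_\alpha^k\Psi(V^\theta+xY_\alpha)|.$$

### B. The resolvent on the local scale

**Lemma 8.** *For every Wigner matrix $V$, we have $|G(E+i/L)|_{cc}\prec\mu_c$. In particular $\Lambda\prec1$ at $E+i/L$.*

*Proof.* Let $\mathcal P(y)$ be the statement that $|G(E+iy)|_{cc}\prec\mu_c$ for all Wigner matrices. Lemma 7, (6) and (7) give $\mathcal P(L^3)$.

Fix $\epsilon>0$, and let $\epsilon'$ be a small absolute multiple of $\epsilon$. We show that $\mathcal P(L^{\epsilon'}y_0)$ implies $\mathcal P(y_0)$ whenever $y_0\ge L^{\epsilon-1}$. By (7) it suffices to prove $G_{cc}(z)\prec\mu_c$ for $z=E+iy$ with $y_0\le y\le L^3$.

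First consider $V^0=V'+\sqrt t\,W$ with $t=\frac12$, and condition on $U=V'$. By (26), $|z'-z|\le y/2$ outside an event of probability smaller than any power of $1/L$. That event is negligible by (25). On its complement $|G(z)|\le2|G(z')|$, and the conditional Gaussian model has $n\ge cL^\epsilon$ and $\kappa\le CL^2$. So (10) and (26) give $G_{cc}(z)\prec\mu_c$.

Now interpolate between $V^0$ and $V^1=V$. The induction hypothesis gives $\mathsf G_{ab}(z)\prec L^{\epsilon'}$ for every $V^\theta$. Put $X=\mathsf G_{cc}$ and $q_a=|\mathsf G_{ac}|^2+|\mathsf G_{ca}|^2$. Since $|G|^2=\operatorname{Im}G/y$,
$$\sum_\alpha\rho_\alpha^{k_\alpha}(q_a+q_b)\le C\sum_a\mu_a^2q_a\le\frac{C|X|}{Ly}\prec L^{\epsilon'-\epsilon}.\tag{28}$$

Let a tilde denote the effect of adding $xY_\alpha$ with $|x|\le\xi_\alpha$. The derivative $\partial_\alpha^k\tilde X$ is $\pm k!\rho_\alpha^k$ times a product of weighted blocks and matrices $Y_\alpha$, with one row and one column attached to $c$. That column is $(1-x\rho_\alpha\tilde{\mathsf G}Y_\alpha)$ applied to the unperturbed column, and similarly for the row. By (18), for $1\le k\le4$,
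$$|\partial_\alpha^k\tilde X|\le\Xi_\alpha\rho_\alpha^k(q_a+q_b),\qquad\Xi_\alpha\prec L^{C\epsilon'}.$$
In particular $\sup_x|\tilde X-X|\prec L^{-1+C\epsilon'}$. Hence
$$\xi_\alpha^4\,\mathcal S_\alpha^{k_\alpha}|X|^{2p}\le(1+|X|)^{2p-1}\,\Xi'_\alpha\,\rho_\alpha^{k_\alpha}(q_a+q_b),$$
where $\Xi'_\alpha\prec L^{C\epsilon'}$ with $C$ independent of $p$. By Cauchy–Schwarz and (28),
$$\sum_\alpha\Xi'_\alpha\rho_\alpha^{k_\alpha}(q_a+q_b)\prec L^{C\epsilon'-\epsilon/2}.$$

The moments of order below $k_\alpha$ agree. So (27) and Hölder's inequality give
$$\Big|\frac d{d\theta}\mathbb E|X|^{2p}\Big|\le C_p\big(1+\mathbb E|X|^{2p}\big).$$
Gronwall's inequality completes the induction step.

Finitely many steps give $\mathcal P(L^{\epsilon-1})$. Since $|G(E+i/L)|\le L^\epsilon|G(E+iL^{\epsilon-1})|$ and $\epsilon$ is arbitrary, the lemma follows. ∎

Lemma 8, (17) and (18) imply, for every Wigner matrix,
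$$\mathcal S_\alpha^kF\prec\rho_\alpha^k\qquad(1\le k\le5).\tag{29}$$

### C. Proof of the theorem

Fix a small $\tau>0$, and put $t=L^{-\tau}$ and $\delta=6\tau$.

First compare $V$ with $V'+\sqrt t\,W$. Expand (27) through order $k_\alpha$. By (29),
$$\big|\mathbb EF(A+V)-\mathbb EF(A+V'+\sqrt t\,W)\big|\prec\sum_\alpha\big(t\rho_\alpha^{k_\alpha}+\rho_\alpha^{k_\alpha+1}\big)\le4L^{-\tau}.\tag{30}$$

Next put $\Psi(U)=\mathbb E_WF(A+U+\sqrt t\,W)$. Interpolate between $V^1=V'$ and $V^0=\sqrt{1-t}\,W'$, where $W'$ is an independent copy of $W$. Note that $\mathbb E\Psi(V^0)=\mathbb EF(A+W)$.

In the Taylor expansion we move each third derivative from the value zero of its coordinate to the value $V^\theta_\alpha$, at the cost of a fourth derivative. The hypothesis on third moments then gives
$$\Big|\frac d{d\theta}\mathbb E\Psi(V^\theta)\Big|\le C\,\mathbb E\Big|\sum_{\alpha\ \mathrm{symmetric}}\partial_\alpha^3\Psi(V^\theta)\Big|+C\sum_\alpha\mathbb E\,\xi_\alpha^4\,\mathcal S_\alpha^{k_\alpha}\Psi.\tag{31}$$

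Condition on $U=V^\theta$, with $y=L^{5\tau-1}$. By (26), the event $|z'-z|\le y/2$ fails with probability smaller than any power of $1/L$. For each $\alpha$, the same holds for the event $\xi_\alpha\le L^\tau$. These failures are negligible in the second term of (31), by (29) and Cauchy–Schwarz. They are negligible in the first term by Lemma 5, since $Q\le L\|G\|_{HS}^2\prec L^{11}$ by (25).

Suppose now that $|z'-z|\le y/2$. We have $tL\le\operatorname{Im}w\le2tL^{1+5\tau}$. Therefore the pair
$$\big((A+U)/\sqrt t,\ w/\sqrt t\big)$$
satisfies (11), with $L$ replaced by $\sqrt t\,L$ and $E$ by $E/\sqrt t$. This rescaling leaves $F$ unchanged. It multiplies $k$-th derivatives by $t^{k/2}$ and replaces $M'$ by $\sqrt t\,M'$. Thus the first term of (21) is invariant, while the other errors lose at most $t^{-2}$.

By (19), (20) and Proposition 6, the right side of (31) is at most
$$L^{-c_2+C\tau}+C(\log L)^{-1/3}\sum_\alpha\mathbb E\,\xi_\alpha^4\,(\sigma'_\alpha)^{k_\alpha},$$
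where $\sigma'_\alpha$ is formed from $M'$. The last bound in (26) gives $\|\sigma'_\alpha\|_p\le C_p\rho_\alpha$, so the sum is bounded by a constant. Choose $\tau$ small, integrate in $\theta$, and add (30). This proves (4).

Finally, suppose that one of the two point processes converges. Since $\mathcal T$ is a cone, (4) shows that each linear statistic with $f\in\mathcal T$ has the same limit law for the other process. This gives tightness of the number of points in bounded sets. Every nonnegative continuous function of compact support is a uniform limit of members of $\mathcal T$ with a common compact support. Convergence in law of the other process follows. ∎

## V. CONCLUSION

Under the moment assumptions of the theorem, a non-Gaussian perturbation produces the local statistics of Dyson's evolution from the same initial matrix wherever $\eta_*\to0$. No condition is placed on the norm, the density or the eigenvectors of that matrix. The following examples show the range of the result.

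*Weak perturbations.* Let $A$ have eigenvalues $k\Delta$, $|k|\le(N-1)/2$, in any basis, with $N^{-1/2}\le\Delta\le1$. At $E=0$, equations (1) and (2) give
$$1-\gamma^{-2}=\sum_k(k^2\Delta^2+\gamma^2)^{-1},$$
so $\eta_*\asymp\Delta$. The theorem applies as soon as a matrix element exceeds the unperturbed spacing by a diverging factor, however slowly that factor grows. This reaches the Rosenzweig–Porter threshold with no margin of the form $N^\epsilon$.

*Singularities.* At the edge for $A=0$ we have $\eta_*\asymp N^{-1/6}$. At the cusp produced by equally many eigenvalues $\pm\sqrt N$ [21] we have $\eta_*\asymp N^{-1/4}$.

A change of $A$ of rank $r$ alters $\eta_*$ by at most a factor $8\pi r$. To see this, take the height $y\le8\pi r\eta_*$ where $n=8\pi r$. There $\omega-\operatorname{Tr}(A-\omega)^{-1}$ moves by at most $y/8$, so (5) shows that the new value of $n$ exceeds one.

The theorem therefore transfers the Gaussian laws for critical outliers at an edge [22], and for critical levels inside a cusp [21], to Wigner perturbations. The eigenvectors of the extra levels may be localized or extended. Any other Gaussian limit theorem on a scale comparable to $\eta_*\to0$ transfers in the same way.

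*Failure at a fixed scale.* Fix $l$. Let $A$ be diagonal, with $l$ entries equal to zero and the others equal to $N^2$, and take $E=0$. As $N\to\infty$, $\eta_*$ tends to a positive number not exceeding $l^{-1/2}$. The levels near zero converge to the spectrum of the $l\times l$ corner of $V$.

Suppose that the entries have a fixed non-Gaussian density $e^{-Q}$. By Cramér's theorem the sum of these $l$ levels is not Gaussian, whereas for $W$ it is. Since $l$ is arbitrary, no fixed upper bound on $\eta_*$ suffices. In particular, the claim of [1] for large $N$ needs this qualification.

We have treated one energy and one value of the perturbation strength, with equal off-diagonal variances. We have not addressed the correlations at three or more parameter values that are also asked about in [1], and we do not claim that the logarithmic rate is optimal.

## APPENDIX

We prove Lemma 7. Throughout, $\eta\ge1$. Put $\varrho_a=|Ge_a|=|G^*e_a|\le1$ and $R=1+\|G\|_{HS}$. For a matrix $K$ define
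$$[K]_\alpha=|K_{ab}|+|K_{ba}|+\varrho_b|K_{aa}|+\varrho_a|K_{bb}|,\qquad q_\alpha=|G_{ab}|+|G_{ba}|+\varrho_a\varrho_b.$$
Then
$$\sum_\alpha[K]_\alpha^2\le CR^2\|K\|_{HS}^2,\qquad\sum_\alpha q_\alpha^2\le CR^4.\tag{A1}$$

Let $\tilde G$ be the resolvent after adding $xY_\alpha$, and let $\lesssim$ hide a factor $C(1+|x|)^C$. The resolvent identity gives $|\tilde Gu|\lesssim|Gu|$ for every $u$. It also gives $|\tilde G_{ab}|+|\tilde G_{ba}|\lesssim q_\alpha$. Multiplying the blocks on $\{a,b\}$, we find
$$[\tilde GY_\alpha K]_\alpha\lesssim[K]_\alpha,\qquad[(\tilde GY_\alpha)^2K]_\alpha\lesssim q_\alpha[K]_\alpha.$$
For diagonal $\alpha$ the first bound already has the factor $q_\alpha$. So for a deterministic matrix $T$, the function $\psi_\alpha(x)=\operatorname{Tr}(Y_\alpha\tilde GT)$ satisfies
$$|\psi_\alpha|+|\psi'_\alpha|\lesssim[GT]_\alpha,\qquad|\psi''_\alpha|\lesssim q_\alpha[GT]_\alpha.\tag{A2}$$
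On the diagonal, $|\psi'_\alpha|\lesssim q_\alpha[GT]_\alpha$. In the same way,
$$|\operatorname{Tr}(\tilde G-G)T|\lesssim[GTG]_\alpha.\tag{A3}$$

Let $\mathbb E_\alpha$ average over $V_\alpha$ alone. We use the following remark twice. Suppose that $J$ does not depend on $V_\alpha$, and that $|J|\le C(1+|V_\alpha|)^CX$ for all values of $V_\alpha$. Then $|J|\le C\,\mathbb E_\alpha X$, because $|V_\alpha|\le C$ with probability at least $\frac12$.

*Concentration.* Let $Z=\operatorname{Tr}GT$. By (A3) and the remark, $\mathbb E_\alpha|Z-\mathbb E_\alpha Z|^k\le C_k\mathbb E_\alpha[GTG]_\alpha^k$. Reveal the coordinates one at a time. For the martingale differences $d_\alpha$ and $p\ge2$, use the two inequalities [20]
$$\Big\|\sum d_\alpha\Big\|_p^p\le C\,\mathbb E\Big(\sum\mathbb E[|d_\alpha|^2\mid\mathcal F_{\alpha-1}]\Big)^{p/2}+C\sum\mathbb E|d_\alpha|^p,$$
$$\Big\|\sum\mathbb E[X_\alpha\mid\mathcal F_{\alpha-1}]\Big\|_{p/2}\le C\Big\|\sum X_\alpha\Big\|_{p/2}\qquad(X_\alpha\ge0).$$
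With (A1) they give
$$\|Z-\mathbb EZ\|_p\le C\,\big\|R\,\|GTG\|_{HS}\big\|_p.\tag{A4}$$

Put $\hat\omega=z+\mathbb Eg$, $\hat M=(A-\hat\omega)^{-1}$ and $\hat\kappa=\operatorname{Im}\hat\omega/\eta$. Taking $T=1$ gives $\|g-\mathbb Eg\|_p\le C\|R^2\|_p/\eta$. On the other hand, $R^2\le2\hat\kappa+2|g-\mathbb Eg|/\eta$. So for $\eta\ge C$,
$$\|R^2\|_p\le4\hat\kappa,\qquad\|g-\mathbb Eg\|_p\le C\hat\kappa/\eta.\tag{A5}$$

*Integration by parts.* Let $\Theta=|Gu|^{2j}$ with $j\ge0$ an integer. We claim that
$$\big|\mathbb E\,\Theta\operatorname{Tr}\big((V+g)GT\big)\big|\le C\,\mathbb E\,\Theta R^3\|GT\|_{HS}.\tag{A6}$$
Since $|Gu|^2=\operatorname{Im}G_{uu}/\eta$, (A3) gives $|\tilde\Theta-\Theta|\lesssim\theta_\alpha$, with $\sum\theta_\alpha^2\le CR^2\Theta^2$. Regard $\psi_\alpha$ as a function of $V_\alpha$. For off-diagonal $\alpha$, Taylor's formula, (A2) and the remark give
$$\big|\mathbb E_\alpha\Theta\,(V_\alpha\psi_\alpha-\psi'_\alpha)\big|\le C\,\mathbb E_\alpha(\Theta q_\alpha+\theta_\alpha)[GT]_\alpha.$$
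For diagonal $\alpha$ the same bound holds without the term $\psi'_\alpha$. Furthermore,
$$\sum_{\alpha\ \text{off-diagonal}}Y_\alpha GY_\alpha=g+(2/\beta-1)G^{\mathsf T}-(2/\beta)\operatorname{diag}G.$$
So the off-diagonal $\psi'_\alpha$ sum to $-g\operatorname{Tr}GT+O(R\|GT\|_{HS})$. Summing over $\alpha$ and using (A1) proves (A6).

*The trace.* We use the identity
$$G=\hat M-\hat M(V+\mathbb Eg)G.\tag{A7}$$
Take the expected trace. Apply (A6) with $T=\hat M$ and $\Theta=1$, and bound the covariance of $g$ and $\operatorname{Tr}G\hat M$ by (A4) and (A5). This gives
$$|\hat\omega-\operatorname{Tr}\hat M-z|\le C\hat\kappa^2/\eta.$$
If $\hat\kappa\le2\kappa$ and $\eta\ge C\kappa$, the right side is at most $\eta/8$. Then (5) gives $|\hat\omega-\omega|\le\gamma/4$, and so $\hat\kappa\le\frac54\kappa$.

The condition $\eta\ge C\kappa$ persists as $\eta$ increases, and $\hat\kappa/\kappa\to1$ as $\eta\to\infty$. By continuity, $\hat\kappa\le\frac54\kappa$ throughout. Using (5) again,
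$$|\hat\omega-\omega|\le C\kappa^3/\eta,\qquad|\hat M|\le2|M|.\tag{A8}$$
Together with (A5), this proves the first estimate of Lemma 7.

*Vectors.* Put $X=|Gu|$. Take the imaginary part of the $uu$ entry of (A7), and multiply by $X^{2p-2}$. By (A6) with $T=uu^*\hat M$,
$$\eta\,\mathbb EX^{2p}\le\hat\kappa\eta\,|\hat Mu|^2\,\mathbb EX^{2p-2}+C|\hat Mu|\,\mathbb E\big[X^{2p-1}(R^3+|g-\mathbb Eg|)\big].$$
Hölder's inequality, (A5) and $\eta\ge\kappa$ give $\|X\|_{2p}\le C\sqrt\kappa\,|Mu|$. This is the second estimate.

Finally, split $G_{uv}-M_{uv}$ into $G_{uv}-\mathbb EG_{uv}$, $\mathbb EG_{uv}-\hat M_{uv}$ and $\hat M_{uv}-M_{uv}$. With the second estimate in hand, these are bounded by (A4), by (A6) and (A7), and by (A8), respectively. Each is at most $C\kappa^2|Mu||Mv|$ in $L^p$. ∎
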